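# ON THE HART–GRAY CONVERGENCE THEOREM FOR ARMA DENSITY ESTIMATORS: A SHORT PROOF AND A CORRECTION

Claude

*Autonomous unpublished manuscript*

Key Words: Probability density estimation; ARMA estimators; Aitken's transform; Dirichlet kernel

## SUMMARY

The principal large sample theorem of Hart and Gray (1981) compares an ARMA$(1,q)$ estimator, where $q\to\infty$ and $q=o(\ln n)$, with a Fourier series estimator having $[n^\alpha]$ terms. It assumes that the ratios of successive Fourier coefficients converge, quickly enough, to a limit $R$ with $0<|R|<1$. It asserts that the ratio of the two errors then tends to zero in probability at every point.

A short proof is given at every point where the density is positive. This restriction is necessary: at each zero of the density the assertion is shown to be false. Two of the original hypotheses are removed, the range of $\alpha$ is widened from $(0,\frac12)$ to $(0,1)$, and the conclusion is obtained for the density estimators themselves as well as for the underlying complex series.

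# CHAPTER I

# INTRODUCTION

## 1.1 Introduction

The aim of this paper is to simplify the proof of Theorem 4.4 of Hart and Gray (1981), which they single out as their chief large sample result. Their report will be cited as HG.

Let $X_1,\ldots,X_n$ be independent copies of a variable $X$ with density $f(\cdot)$ on $[-\pi,\pi]$. Write $z=e^{ix}$ and

$$\phi(v)=E(e^{-ivX}),\qquad r_v=\frac{\phi(v+1)}{\phi(v)},\qquad F_j=\sum_{v=1}^{j}\phi(v)z^v .$$

The $e_1$-transform of the partial sums is

$$e_1(F_q)=F_{q-1}+\frac{\phi(q)z^q}{1-r_qz}. \tag{1.1}$$

A circumflex indicates that $\phi(v)$ has been replaced by $\hat\phi(v)=n^{-1}\sum_je^{-ivX_j}$. The ARMA and Fourier series estimators of $f(x)$ are

$$\hat f_{1,q}(x)=\frac{1+2\,\mathrm{Re}\,e_1(\hat F_q)}{2\pi},\qquad \hat f_{0,m}(x)=\frac{1+2\,\mathrm{Re}\,\hat F_m}{2\pi}.$$

We shall study the two ratios

$$T_n(x)=\frac{F_\infty-e_1(\hat F_q)}{F_\infty-\hat F_m},\qquad U_n(x)=\frac{f(x)-\hat f_{1,q}(x)}{f(x)-\hat f_{0,m}(x)} .$$

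Theorem 4.4 of HG concerns $T_n$. As HG observe after their Theorem 4.3, a result for the complex ratio does not by itself settle the comparison of the density estimators. The argument below treats both ratios at once.

Chapter II states the assumptions and bounds the deterministic error. Chapter III proves the theorem and then examines the zeros of $f(\cdot)$. Chapter IV contains a separate, direct proof of the main algebraic result of HG, followed by a summary.

## 1.2 Earlier Work

Orthogonal series density estimators are due to Cencov (1962), and Kronmal and Tarter (1968) developed the trigonometric case. Transform (1.1) is that of Aitken (1926), and its higher orders were studied by Shanks (1955). HG took deterministic acceleration results of McWilliams as the model for their stochastic ones. Hart (1988) later compared an ARMA type estimator with tapered Fourier series estimators by a different criterion, mean integrated square error. We know of no proof of the pointwise theorem other than the one in HG.

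That proof first evaluates the double sums of covariances in $\mathrm{var}(\hat F_m)$ for eventually geometric coefficients. It then expands the normalized ratio term by term. Two steps are left unsupported.

(i) The normalized denominator is said to stay away from zero because its variance does. A lower bound on the variance does not imply this, and the bound itself fails when $f(x)=0$.

(ii) The last line uses the boundedness of $\phi(q)/R^q$, although only $\phi(q)/R^q=O(\sqrt q)$ is assumed.

Here the expansion is replaced by one exact identity, (3.2). The covariance calculation is not needed, because the real part of $\hat F_m$ is essentially an average of Dirichlet kernels. Applying the normal approximation to such an average follows the treatment of kernel estimators by Parzen (1962). Point (ii) is settled by the classical two-constants argument of function theory (see Ransford (1995)).

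# CHAPTER II

# THE DETERMINISTIC SETTING

## 2.1 Definitions and Assumptions

The following assumptions are in force in Chapters II and III.

(A) $r_v\to R$ with $0<|R|<1$, and $f(\cdot)$ equals its Fourier series throughout $[-\pi,\pi]$.

(B) $q=q(n)\to\infty$, $q=o(\ln n)$, and $m=[n^\alpha]$ with $0<\alpha<1$.

(C) For each $x\in[-\pi,\pi]$, not necessarily uniformly,

$$1-r_qz-\frac1{a_q}=o\left(\sqrt{m/n}\;|R|^{-q}\right),\qquad\text{where } a_q=\sum_{v=0}^\infty\frac{\phi(q+v)}{\phi(q)}z^v .$$

Assumption (C) is condition (4.9) of HG, in the form used at the end of their proof and in the discussion following it. (The left side of their display, read literally as $1-r_{q-1}z/a_q$, tends to $1-Rz(1-Rz)\ne0$, so that reading could never be satisfied.) HG assume in addition that $R^q/\phi(q)=O(1)$, that $\phi(m)/R^m=O(\sqrt m)$, and that $\alpha<\frac12$. These will not be needed.

By (A), $|\phi(v)|^{1/v}\to|R|$. Thus $f(\cdot)$ is periodic and real analytic, and has only finitely many zeros. Dominated convergence gives $a_q\to(1-Rz)^{-1}$. By (B), each of $q$, $|R|^q$ and $|\phi(q)|$ is of the form $n^{o(1)}$.

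## 2.2 The Error of $e_1(F_q)$

From (1.1) and (C),

$$b_n:=F_\infty-e_1(F_q)=\frac{\phi(q)z^qa_q}{1-r_qz}\left(1-r_qz-\frac1{a_q}\right)=o\left(\left|\frac{\phi(q)}{R^q}\right|\sqrt{\frac mn}\right). \tag{2.1}$$

The only purpose of the next lemma is to supply the bound that HG use without proof.

**Lemma 2.1** Under (A)–(C) the sequence $\phi(v)/R^v$ is bounded. Hence $b_n=o(\sqrt{m/n})$ for each $x$.

Proof: For large $n$ the function

$$G_n(w)=(1-r_qw)\sum_{v\ge q}\phi(v)w^v-\phi(q)w^q=\sum_{v\ge q}(r_v-r_q)\phi(v)w^{v+1}$$

is analytic in $|w|<1/|R|$ and satisfies $|G_n|\le1$ on $|w|\le1$. Put $\gamma=(1-\alpha)/3$. Since $G_n(z)=(1-r_qz)b_n$, (2.1) shows that $n^\gamma G_n\to0$ pointwise on the unit circle, and hence in measure. For large $n$, then, $|G_n|\le n^{-\gamma}$ on at least half of the circle.

The subharmonic function $\ln|G_n|$ is at most the Poisson integral of its boundary values, and the Poisson kernel is at least $\frac13$ when $|w|=\frac12$. Therefore $|G_n|\le n^{-\gamma/6}$ on $|w|=\frac12$. Cauchy's estimate gives, for a constant $C\ge1$ and all large $n$,

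$$|r_v-r_q|\le\frac{2^{v+1}}{|\phi(v)|}\,n^{-\gamma/6}\le C^vn^{-\gamma/6},\qquad v\ge q(n).$$

Fix an integer $K$ with $K^{\gamma/6}\ge2C$, and take $n=K^v$. By (B), $q(n)\le v$ for large $v$. Using the last inequality at $v$ and $v+1$, we obtain $r_{v+1}-r_v=O(2^{-v})$, and so $r_v/R=1+O(2^{-v})$. The numbers $r_v/R$ are the successive ratios of $\phi(v)/R^v$, which is therefore bounded. ∎

# CHAPTER III

# LARGE SAMPLE RESULTS

## 3.1 Introduction

The one probability theorem to be quoted is the Berry–Esseen inequality (Feller (1971), Section XVI.5). Let $\bar Y$ be the mean of $n$ independent copies of a real variable $Y$ with variance $\sigma^2>0$. Then the distribution function of $\sqrt n(\bar Y-EY)/\sigma$ differs from the standard normal one by at most $3E|Y-EY|^3/(\sigma^3\sqrt n)$.

If $|Y|\le M$, then $E|Y-EY|^3\le2M\sigma^2$. It follows that, for every real $t$ and every $\varepsilon>0$,

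$$P\left(|\bar Y-t|\le\frac{\varepsilon\sigma}{\sqrt n}\right)\le\varepsilon+\frac{12M}{\sigma\sqrt n}. \tag{3.1}$$

Since $t$ is arbitrary, (3.1) bounds the error of an estimator from below without any calculation of its bias.

## 3.2 The More Rapid Convergence of $\hat f_{1,q}(\cdot)$

**Theorem 3.1** Suppose that (A)–(C) hold and that $f(x)>0$. Then

$$\operatorname*{p-lim}_{n\to\infty}T_n(x)=0\qquad\text{and}\qquad\operatorname*{p-lim}_{n\to\infty}U_n(x)=0 .$$

Proof: Consider first the numerator. Put $\delta_v=(\hat\phi(v)-\phi(v))z^v$, $\lambda=r_qz$ and $\hat\lambda=\hat r_qz$. Since $E|\delta_v|^2\le1/n$ and $\sqrt n\,|\phi(q)|\to\infty$, we have $\hat\lambda\to Rz$ in probability. In particular, $e_1(\hat F_q)$ is defined with probability tending to one. Subtracting (1.1) from its sample version, and using $\delta_{q+1}=(\hat\lambda\hat\phi(q)-\lambda\phi(q))z^q$, gives

$$e_1(\hat F_q)-e_1(F_q)=\sum_{v=1}^{q-1}\delta_v+\frac{(1-\lambda-\hat\lambda)\delta_q+\delta_{q+1}}{(1-\lambda)(1-\hat\lambda)}=O_p\left(\frac q{\sqrt n}\right). \tag{3.2}$$

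As $q=o(\sqrt m)$, Lemma 2.1 yields $F_\infty-e_1(\hat F_q)=o_p(\sqrt{m/n})$.

For the denominator, note that $2\pi\hat f_{0,m}(x)$ is the mean of $n$ independent copies of the real variable

$$Y=\sum_{|v|\le m}e^{iv(x-X)} .$$

Here $|Y|\le2m+1$ and $EY\to2\pi f(x)$. Squaring the sum gives a Fejér mean,

$$\frac{EY^2}{2m+1}=\sum_{|v|\le2m}\left(1-\frac{|v|}{2m+1}\right)\phi(v)z^v\longrightarrow2\pi f(x),$$

the convergence following from $\sum|\phi(v)|<\infty$. Thus $\sigma^2\sim4\pi mf(x)$, and the last term of (3.1) is $O(\sqrt{m/n})=o(1)$. Taking $t=2\pi f(x)$ in (3.1), we find that $|f(x)-\hat f_{0,m}(x)|^{-1}=O_p(\sqrt{n/m})$.

A real part never exceeds the modulus in absolute value, so

$$\max(|T_n|,|U_n|)\le\frac{|F_\infty-e_1(\hat F_q)|}{\pi\,|f(x)-\hat f_{0,m}(x)|}=o_p\left(\sqrt{m/n}\right)O_p\left(\sqrt{n/m}\right)=o_p(1).\qquad∎$$

Identity (3.2) also gives Theorems 4.2 and 4.3 of HG, at every $x$ and from (A) and (B) alone. The exact expression in (2.1) shows that $b_n=o(|\phi(q)|)$, and $q/\sqrt n=o(|\phi(q)|)$ as well. Hence $F_\infty-e_1(\hat F_q)=o_p(|\phi(q)|)$, which proves consistency. On the other hand,

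$$F_\infty-\hat F_{q+1}=\phi(q+2)z^{q+2}a_{q+2}+O_p(q/\sqrt n),$$

and the first term on the right has exact order $|\phi(q)|$. The ratio of these two errors therefore tends to zero in probability.

## 3.3 The Zeros of the Density

HG state their theorem for all $x$. We now show that Theorem 3.1 covers every point at which that statement is true.

**Theorem 3.2** Suppose that (A) and (B) hold and that $f(x)=0$. Then $1/T_n(x)$ and $1/U_n(x)$ are $O_p(1)$. In particular, neither ratio tends to zero in probability.

Proof: Let $W=e^{i(x-X)}$. Being smooth, periodic and nonnegative, $f(\cdot)$ vanishes at least to second order at $x$. Hence $E|1-W|^{-2}<\infty$. Now $|\sum_{v=1}^mW^v|\le2/|1-W|$, and $F_\infty-F_m$ is exponentially small in $m$. It follows that

$$F_\infty-\hat F_m=O_p(n^{-1/2}). \tag{3.3}$$

Put $\rho=Rz$. Replacing $\lambda$ and $\hat\lambda$ by $\rho$ in (3.2) introduces an error $o_p(n^{-1/2})$. Thus, for certain constants $t_n$,

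$$\mathrm{Re}\,(e_1(\hat F_q)-F_\infty)=\bar Y-t_n+o_p(n^{-1/2}),$$

where now

$$Y=\mathrm{Re}\left[\sum_{v=1}^{q-1}W^v+\frac{(1-2\rho)W^q+W^{q+1}}{(1-\rho)^2}\right].$$

Summing the geometric series and using $\mathrm{Re}[W/(1-W)]=-\frac12$, we get

$$Y=-\tfrac12-\mathrm{Re}(W^qH),\qquad H=\frac{(W-\rho)^2}{(1-\rho)^2(1-W)},\qquad 0<E|H|^2<\infty .$$

By the Riemann–Lebesgue lemma, $E(W^qH)$ and $E(W^{2q}H^2)$ tend to zero. Consequently $\mathrm{var}(Y)\to\frac12E|H|^2>0$. Since $|Y|=O(q)=o(\sqrt n)$, (3.1) shows that

$$|\mathrm{Re}\,(e_1(\hat F_q)-F_\infty)|^{-1}=O_p(\sqrt n).$$

Together with (3.3), this proves both assertions. ∎

Zeros are compatible with all the hypotheses of HG. An example is the density

$$f(x)=\frac1{2\pi}\left(1-\sum_{v=1}^\infty2^{-v}\cos vx\right)=\frac{3(1-\cos x)}{\pi(5-4\cos x)} .$$

Here $\phi(v)=-2^{-v-1}$ for $v\ge1$. Thus $R=\frac12$, the sequence $\phi(v)/R^v$ is constant, and the left side of (C) vanishes identically. Since $f(0)=0$, the conclusion of Theorem 4.4 of HG fails at $x=0$.

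# CHAPTER IV

# THE APPROXIMATOR OF GENERAL ORDER, AND A SUMMARY

## 4.1 The ARMA Form of $f_{p,q}(\cdot)$

The name of these estimators rests on Theorem 2.3 of HG, which identifies the $e_p$-transform with an ARMA approximator. HG deduce it from their Theorems 2.1 and 2.2, and they credit Morton with the spectral version. A direct proof follows. It is independent of Chapters II and III, and its first step is the familiar link between the Shanks transform and the Padé table (Shanks (1955)).

Let $\phi(v)=\int_{-\pi}^{\pi}e^{-ivx}f(x)\,dx$ for a real integrable $f(\cdot)$. Fix $p\ge1$ and $q\ge0$, and put $k=\min(1,q+1-p)$. In this section $F_j=\sum_{v=k}^j\phi(v)z^v$, an empty sum being zero.

The transform $e_p(F_q)$ is a ratio of two determinants with columns $j=0,\ldots,p$. Column $j$ begins with $F_{q-j}$ in the numerator and with $1$ in the denominator. In both it continues with $\phi(q+l-j)z^{q+l-j}$, $l=1,\ldots,p$. The approximator is

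$$f_{p,q}(x)=\frac1{2\pi}\left[\phi(0)+2\,\mathrm{Re}\,(e_p(F_q)-F_0)\right].$$

**Theorem 4.1** Suppose that the equations

$$c_0=1,\qquad\sum_{j=0}^pc_j\phi(q+l-j)=0\quad(l=1,\ldots,p) \tag{4.1}$$

have a unique solution, and that $A(w)=\sum_jc_jw^j$ has no zero in $|w|\le1$. Then $f_{p,q}(\cdot)$ is the only function of the form $|A(z)|^{-2}\sum_{|v|\le q}\beta_vz^v$ whose Fourier coefficients equal $\phi(v)$ for $|v|\le q$. Its coefficients in fact equal $\phi(v)$ for $|v|\le p+q$.

Proof: In each determinant add $c_jz^j$ times column $j$ to column $0$, for $j=1,\ldots,p$. By (4.1) this clears column $0$ below its first entry. The common minor is nonzero because (4.1) has a unique solution. Hence

$$e_p(F_q)=P/A,\qquad P=\sum_{j=0}^pc_jz^jF_{q-j}.$$

Now $P$ is the part of $AF_{p+q}$ of degree at most $q$, and by (4.1) the remaining part involves only powers above $p+q$. Since $1/A$ is analytic on the closed disc, $P/A-F_{p+q}$ also involves only such powers. Therefore $g=2\pi f_{p,q}$ has $\phi(v)$ as its coefficient of $z^v$ for $|v|\le p+q$, and $g-P/A$ involves only powers below $k$.

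Because $p+k-1\le q$, the function $Ag=P+A(g-P/A)$ contains no power above $q$. Multiplication by $\overline{A(z)}$ preserves this property. Being real, $|A|^2g$ also contains no power below $-q$, and so $f_{p,q}(\cdot)$ has the required form.

Finally, the difference $B/|A|^2$ of two such functions is orthogonal to $z^v$ for $|v|\le q$, and hence to $B$. Then $\int|B|^2/|A|^2\,dx=0$, and $B=0$. ∎

## 4.2 A Summary

(1) Under (A)–(C), the conclusion of Theorem 4.4 of HG holds at $x$ if and only if $f(x)>0$. It therefore holds everywhere for a positive density, and outside a finite set in every case.

(2) The same criterion applies to the ratio of the errors of $\hat f_{1,q}(x)$ and $\hat f_{0,m}(x)$.

(3) The stochastic part of the proof consists of identity (3.2) and one use of the normal approximation. The two growth conditions of HG on $\phi(v)/R^v$ and their restriction $\alpha<\frac12$ are unnecessary.

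No large sample claim is made here for $p\ge2$.

# LIST OF REFERENCES

Aitken, A. C. (1926). "On Bernoulli's numerical solution of algebraic equations," Proceedings of the Royal Society of Edinburgh, 46, 289–305.

Cencov, N. N. (1962). "Evaluation of an unknown distribution density from observations," Soviet Mathematics, 3, 1559–1562.

Feller, W. (1971). An Introduction to Probability Theory and Its Applications, Vol. II, 2nd ed., New York: Wiley.

Hart, J. D. (1988). "An ARMA type probability density estimator," Annals of Statistics, 16, 842–855.

Hart, J. D. and Gray, H. L. (1981). "On ARMA probability density estimation," Technical Report No. 156, Department of Statistics, Southern Methodist University. (The work of McWilliams (1969) and Morton (1981) is cited here as described in this report.)

Kronmal, R. A. and Tarter, M. E. (1968). "The estimation of probability densities and cumulatives by Fourier series methods," Journal of the American Statistical Association, 63, 925–952.

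Parzen, E. (1962). "On estimation of a probability density function and mode," Annals of Mathematical Statistics, 33, 1065–1076.

Ransford, T. (1995). Potential Theory in the Complex Plane, Cambridge: Cambridge University Press.

Shanks, D. (1955). "Non-linear transformations of divergent and slowly convergent sequences," Journal of Mathematics and Physics, 34, 1–42.
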